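\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\title{Sharp Lower Bounds for the Initial Value Error\\ of Shifted Balanced Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifted balanced truncation, introduced by Schr\"oder and Voigt, reduces stable linear systems with nonzero initial value. It reproduces the output at time zero, and its initial value error is at most twice the sum of the neglected Hankel singular values of a shifted system. We study how far this bound can be improved in the worst case. We first show that no reduced model of the same form and order that reproduces the output at time zero has a better bound, not even in the constant $2$. This holds for every prescribed tail of singular values and with the decay rate of the shift chosen freely. The bound also stays sharp if the initialization is free and only the reduced state and output matrices are kept. Next we replace truncation by singular perturbation approximation at an arbitrary point of $[0,\infty]$. We construct systems of order $n$, with many outputs and initial directions, on which every such model has an error of at least $\frac1\pi\ln n-O(\ln\ln n)$ times the first neglected singular value. Finally we show that the constant $\frac1\pi$ is sharp: expanding at the decay rate of the shift gives the factor $\frac1\pi\ln n+2$ and leaves the bound for the input unchanged.
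\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{eq:FOM}
 \dot x(t)=Ax(t)+Bu(t),\quad x(0)=X_0z_0,\qquad y(t)=Cx(t)+Du(t)
\end{equation}
be a real, asymptotically stable system with $n$ states, $m$ inputs and $p$ outputs, and let $z_0\in\R^q$. In this paper, a \emph{reduced-order model (ROM) of order $r\ge1$ and rate $\alpha>0$} is any real system
\begin{align}\label{eq:ROM}
\begin{split}
 \dot x_r(t)&=A_rx_r(t)+B_ru(t)+M_rz_0\e^{-\alpha t},\quad x_r(0)=X_{0,r}z_0,\\
 y_r(t)&=C_rx_r(t)+D_ru(t)+F_rz_0\e^{-\alpha t}
\end{split}
\end{align}
with an asymptotically stable $A_r\in\R^{r\times r}$. It need not come from a projection. For $u=0$ we set
\[
 c_0:=\max_{\|z_0\|=1}\|y-y_r\|_{\LL_2},\qquad \delta:=\max_{\|z_0\|=1}\|y(0)-y_r(0)\|.
\]
Here $\LL_2$ refers to the interval $[0,\infty)$, and $\|\cdot\|$ is the Euclidean or spectral norm.

Schr\"oder and Voigt \cite{SchV} construct a ROM of this form with $\delta=0$ and
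\begin{equation}\label{eq:SV}
 \|y-y_r\|_{\LL_2}\le 2(\eta_{r+1}+\dots+\eta_n)\big(\|u\|_{\LL_2}+\beta\|z_0\|\big).
\end{equation}
The $\eta_i$ are the Hankel singular values of a shifted system that depends on $\alpha$ and on a weight $\beta>0$. The proof applies the bound of balanced truncation, which covers all inputs, to the special inputs $\e^{-\alpha t}z_0$. The rate $\alpha$ is then optimized. Both facts suggest that the coefficient of $\|z_0\|$ has room for improvement.

We show that it has none as long as $\delta=0$ is required. For every prescribed tail of singular values there is a system on which \emph{all} ROMs of order $r$, of any rate, satisfy
\begin{equation}\label{eq:intro1}
 c_0+\delta/\sqrt2\ \ge\ 2\beta(\eta_{r+1}+\dots+\eta_n)-\varepsilon
\end{equation}
(Theorem~\ref{thm:exact}). In the lower bounds of this introduction the $\eta_i$ are taken at the rate $1$. Giving up $\delta=0$ does not help if the matrices $A_r$ and $C_r$ of \cite{SchV} are kept (Theorem~\ref{thm:reinit}).

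We therefore turn to the larger family of balancing methods in which truncation is replaced by singular perturbation approximation at a point $\xi\in[0,\infty]$. There are systems with $p$ and $q$ of order $n/\ln^{3/2}n$ on which every member of this family, with any initialization, has
\begin{equation}\label{eq:intro2}
 c_0\ \ge\ \Big(\frac1\pi\ln n-O(\ln\ln n)\Big)\beta\eta_{r+1}
\end{equation}
(Theorem~\ref{thm:log}). This lower bound is sharp to leading order. If $\eta_r>\eta_{r+1}$, then the choice $\xi=\alpha$ gives
\begin{equation}\label{eq:intro3}
 \|y-y_r\|_{\LL_2}\le 2(\eta_{r+1}+\dots+\eta_n)\|u\|_{\LL_2}+\Big(2+\frac1\pi\ln(n-r)\Big)\beta\eta_{r+1}\|z_0\|.
\end{equation}
The factor can also be bounded by a multiple of $\ln(m+p+q)$, and this order is again sharp (Theorem~\ref{thm:upper} and Corollary~\ref{cor}).

We first review the methods and the known bounds. Then we prove the three lower bounds, followed by the upper bound and the construction of the ROM that achieves it.

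\section{State of the Art}\label{sec:sota}
This section fixes the notation and describes the closest earlier results. Standard facts on balanced realizations and inner functions can be found in \cite{ZDG}.

\paragraph{Shifted balanced truncation \cite{SchV}} uses the state $x(t)-X_0z_0\e^{-\alpha t}$. In this way $y$ becomes the zero-state response of
\[
 G(s):=\begin{bmatrix}D&\frac{1}{\beta\sqrt{2\alpha}}CX_0\end{bmatrix}+C(sI-A)^{-1}\begin{bmatrix}B&\frac{1}{\beta\sqrt{2\alpha}}(A+\alpha I)X_0\end{bmatrix}
\]
to the input with the two blocks $u(t)$ and $\beta\sqrt{2\alpha}\,\e^{-\alpha t}z_0$. The $\eta_i$ are the Hankel singular values of $G$. Every stable approximation $G_r$ of order $r$ yields a ROM \eqref{eq:ROM} with $X_{0,r}=0$, and balanced truncation yields \eqref{eq:SV}. If $-\alpha$ is not an eigenvalue of $A_r$, the ROM can be rewritten with $M_r=0$, which is the form used in \cite{SchV}.

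Let $E_0$ consist of the last $q$ columns of $E:=G-G_r$. By Plancherel's theorem,
\begin{equation}\label{eq:poisson}
 c_0=\beta\max_{\|z\|=1}\|E_0z\|_{(\alpha)},\qquad
 \|f\|_{(\alpha)}^2:=\frac1\pi\int_{\R}\|f(\ii\omega)\|^2\frac{\alpha\,{\rm d}\omega}{\alpha^2+\omega^2}.
\end{equation}
In the variable $w=(\alpha-s)/(\alpha+s)$, this integral is the mean over the unit circle, which we denote by $\av$.

All our examples have $B=0$ and $D=0$, so that the input can be omitted. Then the numbers $\theta_i(\alpha):=\beta\eta_i$ do not depend on $\beta$, and we take $\beta=1$. They are also the singular values of the separate projection method of \cite{SchV}. The lower bounds thus apply to both methods of that paper.

\paragraph{Generalized singular perturbation approximation} extends truncation \cite{LiuA,ClaCA}. Let $\eta_r>\eta_{r+1}$, and partition a minimal balanced realization of $G$ after the first $r$ states. With $\hat D=G(\infty)$ and $\xi\in[0,\infty]$, the approximation $G_r$ has the realization
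\begin{equation}\label{eq:GSPA}
 \begin{bmatrix}A_r&\hat B_r\\ C_r&\hat D_r\end{bmatrix}
 =\begin{bmatrix}A_{11}&B_1\\ C_1&\hat D\end{bmatrix}
 +\begin{bmatrix}A_{12}\\ C_2\end{bmatrix}(\xi I-A_{22})^{-1}\begin{bmatrix}A_{21}&B_2\end{bmatrix}.
\end{equation}
The inverse exists because $A_{22}$ is stable \cite{PerS}, and it is read as zero for $\xi=\infty$. Thus $\xi=\infty$ is the method of \cite{SchV}, and $\xi=0$ is the usual singular perturbation approximation.

We call a ROM of rate $\alpha$ \emph{of balancing type at $\xi$} if its pair $(A_r,C_r)$ is given by \eqref{eq:GSPA} for this $\alpha$, up to a change of basis. All its other matrices are arbitrary.

\paragraph{Other bounds for nonzero initial values} are given in \cite{HeiRA,BeaGM,Lil}. They are upper bounds and involve the ROM. For discrete-time truncation, which will appear below, the error formulas of \cite{Cha} are also a posteriori, and the classical estimate of Kung \cite{Kun} grows with the reduced order.

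\paragraph{Sharpness results for balanced truncation} are known in the $\mathcal H_\infty$-norm. Twice the tail is attained for state-space symmetric systems \cite{LiuST} and for some larger classes \cite{OpmR,ReiDEG}. These results concern one particular ROM and the worst of all inputs. They do not give \eqref{eq:intro1}, where the ROM is arbitrary and the excitation is an initial value. We are not aware of earlier lower bounds for the problem of \cite{SchV}.

\paragraph{Hankel norm approximation} provides a useful comparison. By \cite{Glo} there are a stable $G_r$ of order at most $r$ and an antistable $F$ such that $\|G-G_r-F\|\le\eta_{r+1}$ on the imaginary axis. Move a constant between $G_r$ and $F$ so that $G_r(\alpha)=G(\alpha)$. Discarding the Fourier coefficients of index $\le0$ in $w$ then gives $c_0\le\beta\eta_{r+1}$. For scalar functions this argument appears in \cite[Section~5.1]{BarCQ}. Our lower bounds show that no constant multiple of $\beta\eta_{r+1}$ can be guaranteed with an exact initial output, or by a ROM of balancing type.

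\section{Lower Bounds and Their Sharpness}
Each example below has two parts. The first part is hard to reduce at rates close to $1$. The second part makes all other rates useless, and we describe it first. For $u=0$, the Laplace transform $\hat y_r$ of the output of \eqref{eq:ROM} satisfies
\begin{equation}\label{eq:free}
 (s+\alpha)\hat y_r(s)=(F_r+C_rX_{0,r})z_0+C_r(sI-A_r)^{-1}\big(M_r+(A_r+\alpha I)X_{0,r}\big)z_0.
\end{equation}

\begin{lem}\label{lem:pin}
Let $L>0$. Append to a system with $B=0$ the decoupled block
\[
 \dot x'=-x',\qquad x'(0)=Lz',\qquad y'=x',
\]
where $z'\in\R^{r+1}$ is a new part of $z_0$ and $y'$ is a new part of the output. Then every ROM of order $r$ and rate $\alpha$ for the enlarged system satisfies
\[
 c_0\ge\frac{L|\alpha-1|}{\sqrt2\,(\alpha+1)}.
\]
The block contributes $r+1$ copies of $L|\alpha-1|/(2\sqrt{2\alpha})$ to the $\theta_i(\alpha)$.
\end{lem}
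\begin{proof}
The matrix $M_r+(A_r+\alpha I)X_{0,r}$ has $r$ rows, so its kernel contains a unit vector $z_0=(0,z')$. By \eqref{eq:free}, $y_r$ is then a constant vector times $\e^{-\alpha t}$. The $\LL_2$-distance from $\e^{-t}$ to the multiples of $\e^{-\alpha t}$ is $|\alpha-1|/(\sqrt2(\alpha+1))$. This proves the inequality. The last claim holds because $1/(s+1)$ has the Hankel singular value $1/2$.
\end{proof}

\subsection{ROMs with Exact Initial Output}
The first example has $r+1$ dominant modes, which use up the $r$ states and the rate of the ROM. It also has fast modes that carry almost no energy but change $y(0)$. A ROM can follow this change only by moving its dominant modes.

\begin{theorem}\label{thm:exact}
Let $r\ge1$, $\tau_1\ge\dots\ge\tau_N>0$ and $\varepsilon>0$. There is an asymptotically stable system \eqref{eq:FOM} with diagonal $A$, $B=0$ and $p=q=r+2$ such that
\begin{equation}\label{eq:tail}
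 \theta_r(1)>\theta_{r+1}(1),\qquad |\theta_{r+j}(1)-\tau_j|\le\varepsilon\quad(1\le j\le N),\qquad \theta_i(1)=0\quad(i>r+N),
\end{equation}
and such that every ROM of order $r$ and any rate satisfies
\[
 c_0+\delta/\sqrt2\ \ge\ 2(\tau_1+\dots+\tau_N)-\varepsilon.
\]
\end{theorem}
\begin{proof}
Put $T:=\tau_1+\dots+\tau_N$. Choose $\kappa\in(0,1]$ such that $\sqrt{1+3\kappa}\,(c+2\kappa)\le c+\varepsilon$ for all $c\in[0,2T]$. Choose distinct $a_1,\dots,a_r\in(0,1)$ with sum at most $\kappa$. For parameters $K>0$ and $\lambda>1$ let
\[
 h_\alpha(t):=\e^{-\alpha t}+\sum_{i=1}^r\e^{-a_it},\qquad g(t):=2\sqrt2\sum_{j=1}^N\tau_j\e^{-\lambda^jt}.
\]
The system consists of a scalar diagonal system with free response $h:=Kh_1+g$ and the block of Lemma~\ref{lem:pin}. We choose $K$, $\lambda$ and $L$ in this order.

\emph{Step 1: The dominant modes fix the poles.} We claim the following for all large $K$. If $\chi(s)=s^{r+1}+\chi_1s^r+\dots$ is a real polynomial, then
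\begin{equation}\label{eq:poles}
 \chi(\tfrac{\rm d}{{\rm d}t})\tilde h=0\quad\text{and}\quad\|\tilde h-Kh_1\|_{\LL_2}\le2T+1\qquad\Longrightarrow\qquad\chi_1\le1+2\kappa.
\end{equation}
Otherwise there is a sequence of counterexamples with $K\to\infty$, and along it $\tilde h/K\to h_1$ in $\LL_2$. Scale each $\chi$ so that its coefficient vector has length one, and pass to a convergent subsequence. The limit is a nonzero polynomial of degree at most $r+1$ that annihilates $h_1$ in the sense of distributions. It is therefore a constant multiple of $(s+1)\prod_i(s+a_i)$. Hence $\chi_1\to1+\sum_ia_i\le1+\kappa$, a contradiction.

\emph{Step 2: The singular values.} The Hankel operator with kernel $2a\e^{-a(t+t')}$ is the orthogonal projector $\Pi_a$ onto $\sqrt{2a}\,\e^{-at}$. The inner product of two such unit vectors is $2\sqrt{aa'}/(a+a')$. At the rate $1$, the shifted scalar system has the kernel $(\dot h+h)/\sqrt2$, so its Hankel operator is
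\[
 K\sum_{i=1}^r\frac{1-a_i}{2\sqrt2\,a_i}\,\Pi_{a_i}-\sum_{j=1}^N\tau_j(1-\lambda^{-j})\,\Pi_{\lambda^j}.
\]
The first sum has rank $r$. Fix $K$ so large that \eqref{eq:poles} holds and the $r$ nonzero eigenvalues of the first term exceed $\tau_1$. As $\lambda\to\infty$, the vectors of the second sum become orthogonal to each other and to those of the first sum. The nonzero singular values thus tend to these $r$ eigenvalues and to $\tau_1,\dots,\tau_N$. The appended block contributes only zeros. Moreover, $\|g\|_{\LL_2}\to0$. Fix $\lambda$ such that \eqref{eq:tail} holds and $\|g\|_{\LL_2}\le\kappa$.

Finally, by Lemma~\ref{lem:pin} we can fix $L$ such that $c_0\le2T$ implies $K\|h_\alpha-h_1\|_{\LL_2}\le\kappa$.

\emph{Step 3: The value at zero.} Let $\psi(s)=s^k+\psi_1s^{k-1}+\dots$ be a real polynomial with all roots in the open left half-plane. Then
\begin{equation}\label{eq:zero}
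 \psi(\tfrac{\rm d}{{\rm d}t})f=0\qquad\Longrightarrow\qquad|f(0)|^2\le2\psi_1\|f\|_{\LL_2}^2.
\end{equation}
Indeed, write the solutions as $f(t)=c\,\e^{St}x$ with $S\in\R^{k\times k}$, in coordinates where the observability Gramian is $I$. Then $\|f\|_{\LL_2}=\|x\|$ and $S+S^\T=-c^\T c$, so $\|c\|^2=-2\tr S=2\psi_1$.

Now consider any ROM. We may assume $c_0\le2T$. Let $\tilde h$ be its first output for $z_0=e_1$ and $u=0$. It is annihilated by $\chi(s)=(s+\alpha)\det(sI-A_r)$, and $\|\tilde h-Kh_1\|_{\LL_2}\le c_0+\kappa$. So \eqref{eq:poles} gives $\chi_1\le1+2\kappa$.

The function $f:=\tilde h-Kh_\alpha$ is annihilated by $\psi(s)=\chi(s)\prod_i(s+a_i)$, for which $\psi_1\le1+3\kappa$. We have $\|f\|_{\LL_2}\le c_0+2\kappa$. Since $h_\alpha(0)=h_1(0)$, we also have $f(0)\ge g(0)-\delta=2\sqrt2\,T-\delta$. Thus \eqref{eq:zero} yields
\[
 2T-\delta/\sqrt2\le\sqrt{1+3\kappa}\,(c_0+2\kappa)\le c_0+\varepsilon.\qedhere
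\]
\end{proof}

\begin{remark}
The ROM of \cite{SchV} has $\delta=0$. Up to an arbitrarily small amount, its bound at $\alpha=1$ is therefore an equality on this system, and no other rate gives a smaller bound. If the rate $\alpha=1$ is prescribed, the appended block is not needed, and the theorem holds with $p=q=1$.
\end{remark}

\begin{remark}
The theorem concerns ROMs of the same order. In this example, one more very fast state would restore $y(0)$ at little cost in $\LL_2$. Also, dropping $g$ gives a ROM of order $r$ with $c_0\le\kappa$ and $\delta>0$. The large error is thus caused entirely by the condition at time zero.
\end{remark}

\subsection{ROMs of Balancing Type}
We now drop the condition $\delta=0$. The next lemma shows that the retained states can transform the initial vector by a prescribed inner function before it reaches the discarded states. Recall that a stable square transfer function is \emph{inner} if it is unitary on the imaginary axis.

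\begin{lem}\label{lem:couple}
Let $H$ be a real, stable, strictly proper $d\times d$ transfer function of McMillan degree $N\ge1$. Let $\Theta$ be a real $d\times d$ inner function of degree $r\ge1$ with $\Theta(\infty)=I$, and let $z\in\R^d$ be a unit vector with $\Theta(1)z=0$.

For every $\varepsilon>0$ there is an asymptotically stable system with $B=0$, $p=q=d+r+1$ and $n=N+2r+1$ that has the following properties. First, $\theta_r(1)>\theta_{r+1}(1)$, and the nonzero $\theta_i(1)$ with $i>r$ are the Hankel singular values of $H$. Second, every ROM of order $r$ and any rate that is of balancing type at some $\xi\in[0,\infty]$ satisfies
\[
 c_0\ge\|f_\xi\|_{(1)}-\varepsilon,\qquad\text{where }f_\xi(s):=\big(H(s)-H(\xi)\big)\Theta(s)z.
\]
\end{lem}
\begin{proof}
\emph{Step 1: A balanced system.} Let $(A_H,B_H,C_H)$ be a minimal balanced realization of $H$ with Gramian $\Sigma_2$. Write $\Theta(s)=I-b^\T(sI-a)^{-1}b$ with a stable $a\in\R^{r\times r}$ and $a+a^\T=-bb^\T$. For $K>\|\Sigma_2\|$ put
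\[
 A_{11}=a,\quad B_1=C_1^\T=\sqrt K\,b,\qquad A_{22}=A_H,\quad B_2=B_H,\quad C_2=C_H.
\]
Define $A_{12}$ and $A_{21}$ as the unique solution of
\[
 A_{12}\Sigma_2+KA_{21}^\T=-\sqrt K\,bB_H^\T,\qquad A_{21}^\T\Sigma_2+KA_{12}=-\sqrt K\,bC_H.
\]
The resulting triple $(A,\hat B,C)$ satisfies both Lyapunov equations with the Gramian $\diag(KI_r,\Sigma_2)$. As $K\to\infty$,
\[
 \sqrt K\,A_{12}\to-bC_H,\qquad\sqrt K\,A_{21}\to-B_Hb^\T.
\]
For large $K$ the triple is therefore stable, minimal and balanced.

Replace it by $(\gamma A,\sqrt\gamma\hat B,\sqrt\gamma C)$, where $\gamma=\gamma(K)\to1$ is chosen so that $-1$ is not an eigenvalue of $\gamma A$. This changes neither the Gramian nor the limits that we use. Put $X_0:=\sqrt2(A+I)^{-1}\hat B$. The shifted system at the rate $1$ is then $(A,\hat B,C)$.

\emph{Step 2: The error at the rate $1$.} With $R=(sI-A_{11})^{-1}$, let
\[
 \tilde A=A_{22}+A_{21}RA_{12},\qquad\tilde B=B_2+A_{21}RB_1,\qquad\tilde C=C_2+C_1RA_{12}.
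\]
For finite $\xi$, \eqref{eq:GSPA} means that $G_r(s)=\hat D+C(\diag(sI,\xi I)-A)^{-1}\hat B$. Eliminating the first block in $G$ and in $G_r$ gives
\[
 E(s)=\tilde C\big[(sI-\tilde A)^{-1}-(\xi I-\tilde A)^{-1}\big]\tilde B.
\]
For $\xi=\infty$ the second inverse is absent. As $K\to\infty$, we have $\tilde A\to A_H$, $\tilde B\to B_H\Theta$ and $\tilde C\to\Theta C_H$, uniformly on the imaginary axis. Consequently
\[
 Ez\to\Theta f_\xi,\qquad A_r\to a,\qquad K^{-1/2}C_r\to b^\T,
\]
uniformly in $\xi\in[0,\infty]$, and in the first limit also in $s\in\ii\R$.

\emph{Step 3: Other initializations.} By \eqref{eq:free}, changing $M_r$, $X_{0,r}$ and $F_r$ adds to $Ez$ an element of
\[
 \mathcal V:=\{v+C_r(sI-A_r)^{-1}x\;:\;v\in\R^d,\ x\in\R^r\}.
\]
The pair $(a,b^\T)$ is observable. So these spaces have dimension $d+r$ for large $K$, and they converge, uniformly in $\xi$, to the corresponding space $\mathcal V_\infty$ for $(a,b^\T)$.

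We claim that $\Theta f_\xi$ is orthogonal to $\mathcal V_\infty$. The identity $bb^\T=(sI-a)+(-sI-a^\T)$ gives
\[
 \big(b^\T(sI-a)^{-1}\big)^*\Theta(s)=-(sI-a)^{-1}b\qquad\text{for }s\in\ii\R.
\]
Hence, for $\phi\in\mathcal V_\infty$, the function $\phi^*\Theta f_\xi$ extends to a bounded analytic function on the right half-plane. It vanishes at $s=1$ because $f_\xi(1)=0$. Its mean in \eqref{eq:poisson} is therefore zero, as claimed.

It follows that the distance from $Ez$ to $\mathcal V$ tends to $\|f_\xi\|_{(1)}$, uniformly in $\xi$. Let $\Omega:=\max_\xi\|f_\xi\|_{(1)}$. Fix $K>4\Omega$ so large that this distance is at least $\|f_\xi\|_{(1)}-\varepsilon/2$ for all $\xi$.

\emph{Step 4: Other rates.} Formula \eqref{eq:GSPA} may be evaluated in any basis adapted to two invariant subspaces of the product of the Gramians, namely those for its $r$ largest eigenvalues and for the remaining ones. These subspaces depend continuously on $\alpha$ near $1$. So $(A_r,C_r)$ can be chosen continuously in $(\alpha,\xi)$ near $\{1\}\times[0,\infty]$, and $\mathcal V$ keeps its dimension there.

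By compactness there is a neighborhood $\mathcal U\subset[\frac12,2]$ of $1$ with two properties. For $\alpha\in\mathcal U$ we have $\theta_r(\alpha)>\max\{K/2,\theta_{r+1}(\alpha)\}$. Moreover, every ROM of rate $\alpha\in\mathcal U$ and of balancing type at $\xi$ has an error of at least $\|f_\xi\|_{(1)}-\varepsilon$ for $z_0=z$.

Now append the block of Lemma~\ref{lem:pin}, with $L$ so large that $c_0\le\Omega$ forces $\alpha\in\mathcal U$. Consider a ROM of balancing type for the enlarged system. If $c_0>\Omega$, there is nothing to prove. Otherwise $\alpha\in\mathcal U$, and by Lemma~\ref{lem:pin} the singular values of the block are at most $2c_0<K/2$. Its states are thus discarded. Since the block is decoupled, $A_r$ and the first $d$ rows of $C_r$ are the same as without it. The vector $z_0=(z,0)$ and the first $d$ outputs give the claim.
\end{proof}

Our first application shows that the method of \cite{SchV} cannot be improved by a better initialization.

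\begin{theorem}\label{thm:reinit}
Let $r\ge1$, $\tau_1\ge\dots\ge\tau_N>0$ and $\varepsilon>0$. There is an asymptotically stable system with $B=0$, $p=q=r+2$ and $n=N+2r+1$ that satisfies \eqref{eq:tail} and has the following property. Every ROM of order $r$ and any rate that is of balancing type at $\xi=\infty$ satisfies
\[
 c_0\ge2(\tau_1+\dots+\tau_N)-\varepsilon.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:couple} with $d=1$, $z=1$, tolerance $\varepsilon/2$, and
\[
 \Theta(s)=\Big(\frac{s-1}{s+1}\Big)^r,\qquad H(s)=\sum_{j=1}^N\frac{2\tau_j\lambda^j}{s+\lambda^j}.
\]
The Hankel operator of $H$ is $\sum_j\tau_j\Pi_{\lambda^j}$. As in the proof of Theorem~\ref{thm:exact}, its singular values tend to the $\tau_j$ as $\lambda\to\infty$. Moreover, $\|f_\infty\|_{(1)}=\|H\|_{(1)}\ge H(1)\to2\sum_j\tau_j$.
\end{proof}

The second application covers all points $\xi$ at once. It uses a matrix function of Hankel norm at most one whose spectral norm is logarithmically large at every frequency. The inner function follows a direction in which it is large. The underlying phenomenon is the logarithmic growth of the triangular projection \cite{KwaP}.

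\begin{theorem}\label{thm:log}
For every integer $d\ge2$ there is an asymptotically stable system with
\[
 B=0,\qquad p=q=2d+1,\qquad n\le d\lceil\ln^{3/2}d\rceil+2d+1,
\]
for which $\theta_d(1)>\theta_{d+1}(1)$ and $0<\theta_{d+1}(1)\le1$, and which has the following property. Every ROM of order $d$ and any rate that is of balancing type at any $\xi\in[0,\infty]$ satisfies
\[
 c_0\ge\frac1\pi\ln d-\frac12.
\]
\end{theorem}
\begin{proof}
We use the variable $w=(1-s)/(1+s)$.

\emph{Step 1: A scalar sequence.} Let $J=\lceil\ln^{3/2}d\rceil$ and $h=(\ln d)/J$. Divide $[0,1-1/d]$ at the points $1-\e^{-lh}$, $0\le l\le J$. Denote the lengths of the $J$ intervals by $\omega_l$ and their midpoints by $x_l$, and put
\[
 g_k:=\frac1\pi\sum_{l=1}^J\omega_lx_l^{k-1},\qquad k\ge1.
\]
The midpoint rule underestimates the integral of a convex function. Therefore
\[
 0<g_k\le\frac1{\pi k},\qquad\sum_{k\ge1}kg_k\le\frac1\pi\int_0^{1-1/d}\frac{{\rm d}x}{(1-x)^2}\le\frac d\pi.
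\]
On the other hand,
\[
 \sum_{k\ge1}g_k=\frac1\pi\sum_{l=1}^J\frac{\omega_l}{1-x_l}=\frac{2J}\pi\tanh\frac h2\ge\frac J\pi\Big(h-\frac{h^3}{12}\Big)\ge\frac1\pi\Big(\ln d-\frac1{12}\Big).
\]
The matrix $\Gamma=[g_{i+j-1}]_{i,j\ge1}$ has rank at most $J$. Its norm is at most $1$, since the Hilbert matrix $[1/(i+j-1)]$ has norm $\pi$.

\emph{Step 2: The functions $H$ and $\Theta$.} Let $U\in\R^{d\times d}$ be the shift with $Ue_j=e_{j+1}$ for $j<d$ and $Ue_d=0$. Define
\[
 H(s):=\sum_{k=1}^{d-1}g_k\big(w^k-(-1)^k\big)U^k.
\]
This function is stable, strictly proper and nonzero. The change from $s$ to $w$ preserves Hankel singular values. So those of $H$ are the singular values of
\[
 [g_{i+j-1}U^{i+j-1}]_{i,j\ge1}=\diag(U^i)_{i\ge1}\,(\Gamma\otimes I)\,\diag(U^{j-1})_{j\ge1}.
\]
They are at most $1$, and at most $dJ$ of them are nonzero.

Next let $v(w):=d^{-1/2}\sum_{j=1}^dw^je_j$. Put $D_j:=I+(w-1)e_je_j^\T$. Let $R_j$ be the rotation of the $(j,j+1)$-plane that maps $\sqrt{d-j+1}\,e_j$ to $e_j+\sqrt{d-j}\,e_{j+1}$. The product
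\[
 \Theta_0:=D_dR_{d-1}D_{d-1}\cdots R_1D_1
\]
is inner of degree $d$ and satisfies $\Theta_0e_1=v$. Its value $O$ at $s=\infty$ is orthogonal. Set $\Theta:=\Theta_0O^\T$ and $z:=Oe_1$. Then $\Theta(\infty)=I$, $\Theta z=v$ and $\Theta(1)z=v(0)=0$.

\emph{Step 3: The error.} On the unit circle we have $\|v\|=1$ and $v^*U^kv=(1-k/d)w^{-k}$ for $1\le k<d$. In particular, $\av(v^*H(\xi)v)=0$ for every $\xi$. Hence
\[
 \|f_\xi\|_{(1)}\ge\av(v^*f_\xi)=\sum_{k=1}^{d-1}g_k\Big(1-\frac kd\Big)\ge\sum_{k\ge1}g_k-\frac1d\sum_{k\ge1}kg_k\ge\frac1\pi\Big(\ln d-\frac{13}{12}\Big).
\]
Since $13/(12\pi)<0.35$, Lemma~\ref{lem:couple} with $r=d$ and $\varepsilon=0.1$ completes the proof.
\end{proof}

\subsection{A ROM That Attains the Logarithm}
We return to a general system \eqref{eq:FOM}. The measure in \eqref{eq:poisson} is the harmonic measure of the point $\alpha$, which suggests the choice $\xi=\alpha$.

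\begin{theorem}\label{thm:upper}
Let \eqref{eq:FOM} be asymptotically stable, let $\alpha,\beta>0$, and assume $\eta_r>\eta_{r+1}>0$. Put
\[
 \nu:=\frac{\eta_{r+1}^2+\dots+\eta_n^2}{\eta_{r+1}^2}\in[1,n-r],\qquad
 \Lambda:=\min\Big\{2+\frac1\pi\ln\nu,\ \ 4.4+\frac4\pi\ln(m+p+q)\Big\}.
\]
Then the ROM obtained from \eqref{eq:GSPA} with $\xi=\alpha$ is asymptotically stable, and
\[
 \|y-y_r\|_{\LL_2}\le2(\eta_{r+1}+\dots+\eta_n)\|u\|_{\LL_2}+\Lambda\,\beta\eta_{r+1}\|z_0\|.
\]
\end{theorem}

The proof eliminates the retained states at a fixed frequency, as in Enns' proof of the $\mathcal H_\infty$-bound \cite{Enn}. Step~2 uses the square root factorization of Landau \cite{Lan}. Step~5 adapts the interpolation proof of Bernstein's inequality \cite[Chapter~11]{Boa}.

\begin{proof}
\emph{Step 1: Passage to discrete time.} Let $(\hat A,\hat B,\hat C)$ be the minimal balanced realization of $G$, with Gramian $\Sigma=\diag(\Sigma_1,\Sigma_2)$. Put
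\[
 \cA=2\alpha(\alpha I-\hat A)^{-1}-I,\qquad\cB=\sqrt{2\alpha}(\alpha I-\hat A)^{-1}\hat B,\qquad\cC=\sqrt{2\alpha}\,\hat C(\alpha I-\hat A)^{-1}.
\]
With $w=(\alpha-s)/(\alpha+s)$ we have $G(s)=G(\alpha)+w\,\cC(I-w\cA)^{-1}\cB$ and
\begin{equation}\label{eq:stein}
 \cA\Sigma\cA^\T+\cB\cB^\T=\Sigma,\qquad\cA^\T\Sigma\cA+\cC^\T\cC=\Sigma.
\end{equation}
By block inversion, the same transformation takes \eqref{eq:GSPA} with $\xi=\alpha$ to $(\cA_{11},\cB_1,\cC_1)$, and $G_r(\alpha)=G(\alpha)$; see also \cite{ClaCA}. This is discrete-time balanced truncation. It is stable and satisfies $\|E\|_{\mathcal H_\infty}\le2\sum_{i>r}\eta_i$ \cite{PerS,AlSF,HinP}, which gives the term with $u$.

By \eqref{eq:poisson}, it remains to prove $(\av\|E\|^2)^{1/2}\le\Lambda\eta_{r+1}$. After scaling we may assume $\eta_{r+1}=\|\Sigma_2\|=1$.

For $|w|=1$, let $R=(I-w\cA_{11})^{-1}$ and
\[
 Z=w(\cA_{22}+w\cA_{21}R\cA_{12}),\qquad\tilde B=\cB_2+w\cA_{21}R\cB_1,\qquad\tilde C=\cC_2+w\cC_1R\cA_{12}.
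\]
Let $X=(I-w\cA)^{-1}\cB$, and let $X_2$ be its lower block. Elimination of the upper block gives
\begin{equation}\label{eq:E}
 X_2=ZX_2+\tilde B,\qquad E=w\,\tilde CX_2.
\end{equation}
By Parseval's identity, $\av(XX^*)=\Sigma$.

The matrix $S=\left[\begin{smallmatrix}wR\cA_{12}\\ I\end{smallmatrix}\right]$ satisfies $w\cA S=\left[\begin{smallmatrix}wR\cA_{12}\\ Z\end{smallmatrix}\right]$ and $\cC S=\tilde C$. Multiply the second equation in \eqref{eq:stein} by $S^*$ and $S$. The terms with $\Sigma_1$ cancel. Together with the dual calculation, this yields
\begin{equation}\label{eq:frozen}
 Z^*\Sigma_2Z+\tilde C^*\tilde C=\Sigma_2,\qquad Z\Sigma_2Z^*+\tilde B\tilde B^*=\Sigma_2.
\end{equation}

\emph{Step 2: The bound in terms of $\nu$.} By \eqref{eq:frozen}, the powers of $Z$ are bounded, and $\sum_{i\ge0}\|\tilde CZ^ix\|^2\le x^*\Sigma_2x$ for all $x$. The Cauchy--Schwarz inequality and duality give, for summable scalars $c_i$,
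\begin{equation}\label{eq:CS}
 \Big\|\tilde C\sum_ic_iZ^i\,\Sigma_2^{-1/2}\Big\|^2\le\sum_i|c_i|^2,\qquad
 \Big\|\Sigma_2^{-1/2}\sum_ic_iZ^i\tilde B\Big\|^2\le\sum_i|c_i|^2.
\end{equation}
For $0\le\rho<1$, \eqref{eq:E} implies $(I-\rho Z)X_2=\tilde B+(1-\rho)ZX_2$. Hence
\[
 \tilde CX_2=\tilde C(I-\rho Z)^{-1}\tilde B+(1-\rho)\,\tilde C(I-\rho Z)^{-1}ZX_2.
\]
Write $(1-x)^{-1/2}=\sum_ia_ix^i$. Then $a_0=1$ and $a_i^2\le1/(\pi i)$ for $i\ge1$. In the first term, factor $(I-\rho Z)^{-1}=(\sum_ia_i\rho^iZ^i)^2$ and use both parts of \eqref{eq:CS}. In the second term, use \eqref{eq:CS} with $c_i=\rho^i$, together with $\|\Sigma_2^{1/2}Z\Sigma_2^{-1/2}\|\le1$. We obtain
\[
 \|E\|\le1+\frac1\pi\ln\frac1{1-\rho^2}+\sqrt{\frac{1-\rho}{1+\rho}}\;\|\Sigma_2^{1/2}X_2\|_{\rm F}.
\]
The mean square of the last norm is $\tr\Sigma_2^2=\nu$. Choose $\rho=(\nu-1)/(\nu+1)$, so that $1-\rho^2\ge1/\nu$. This gives $(\av\|E\|^2)^{1/2}\le2+\frac1\pi\ln\nu$.

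\emph{Step 3: An auxiliary function.} For the second bound, let $k:=m+p+q\ge2$ and define
\[
 \Phi(\mu):=\mu\,\tilde C(I-\mu^2\Sigma_2^2)^{-1}X_2,\qquad\mu\in\mathbb C.
\]
Thus $\Phi'(0)=E/w$. For fixed $w$, the only possible poles of $\Phi$ in the closed unit disk are simple poles at $\pm1$. We claim that
\begin{equation}\label{eq:imag}
 \|\Phi(\ii t)\|\le1\qquad\text{for }t\in\R.
\end{equation}
Let $t\neq0$, take a vector $v$, and put $x=X_2v$. Let $V$ be the minimum of
\[
 \|\Sigma_2^{-1/2}x'\|^2+t^2\|\Sigma_2^{1/2}x''\|^2
\]
over all splittings $x=x'+x''$. It is attained at $x''=(I+t^2\Sigma_2^2)^{-1}x$. By \eqref{eq:E}, $x=(Zx'+\tilde Bv)+Zx''$ is another splitting. By \eqref{eq:frozen},
\[
 \|\Sigma_2^{-1/2}(Zx'+\tilde Bv)\|^2\le\|\Sigma_2^{-1/2}x'\|^2+\|v\|^2,\qquad
 \|\Sigma_2^{1/2}Zx''\|^2=\|\Sigma_2^{1/2}x''\|^2-\|\tilde Cx''\|^2.
\]
Therefore $V\le V+\|v\|^2-t^2\|\tilde Cx''\|^2$, which is \eqref{eq:imag}.

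\emph{Step 4: An estimate on the circle.} Let $|\mu|=1$ with $\mu\ne\pm1$, and put $\gamma:=1/(2|\operatorname{Im}\mu|)$. We claim that
\begin{equation}\label{eq:circle}
 \av\|\Phi(\mu)\|\le3k\gamma,
\end{equation}
where the mean is over $w$. Let $\Psi:=\mu(I-\mu^2\Sigma^2)^{-1}$. For $x\ge0$ we have $|1-\mu^2x^2|\ge|\operatorname{Im}\mu|(1+x^2)$, so $\|\Sigma\Psi\|\le\gamma$.

Let $Y:=\begin{bmatrix}\cC_1R&0\end{bmatrix}$. Since $\cA_{11}^\T\Sigma_1\cA_{11}+\cC_1^\T\cC_1\preceq\Sigma_1$, we have $\av(Y^*Y)\preceq\Sigma$. From $\cC-Y(I-w\cA)=\begin{bmatrix}0&\tilde C\end{bmatrix}$ we get
\[
 \Phi(\mu)=\cC\Psi X-Y\Psi\cB+wY(\cA\Psi-\Psi\cA)X.
\]
By \eqref{eq:stein}, the four matrices $\cC\Sigma^{-1/2}$, $\Sigma^{-1/2}\cB$ and $\Sigma^{\pm1/2}\cA\Sigma^{\mp1/2}$ are contractions. The mean norm of the first term is thus at most $\|\cC\Psi\Sigma^{1/2}\|_{\rm F}\le\gamma\sqrt p$. That of the second term is at most $\|\Sigma^{1/2}\Psi\cB\|_{\rm F}\le\gamma\sqrt{m+q}$.

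For the third term, note that $W:=\Sigma^{1/2}(\cA\Psi-\Psi\cA)\Sigma^{1/2}$ has norm at most $2\gamma$. Its rank is at most $k$, because
\[
 \cA\Psi-\Psi\cA=\mu\Psi(\cA\Sigma^2-\Sigma^2\cA)\Psi,\qquad
 \cA\Sigma^2-\Sigma^2\cA=\cA\Sigma\cC^\T\cC-\cB\cB^\T\Sigma\cA.
\]
The second identity follows by evaluating $\cA\Sigma\cA^\T\Sigma\cA$ with each equation in \eqref{eq:stein}. For unit vectors $a$ and $b$, the Cauchy--Schwarz inequality gives
\[
 \av\|Y\Sigma^{-1/2}ab^*\Sigma^{-1/2}X\|\le1.
\]
So the singular value decomposition of $W$ bounds the mean norm of the third term by $2k\gamma$. This proves \eqref{eq:circle}.

\emph{Step 5: From the circle to the origin.} The tangent maps the strip $|\operatorname{Re}\zeta|\le\pi/4$ into the closed unit disk. For fixed $w$, the function
\[
 f(\zeta):=\cos(2\zeta)\,\e^{2\zeta^2}\,\Phi(\tan\zeta)
\]
is analytic and bounded on the closed strip, since the cosine cancels the poles. It satisfies $f'(0)=E/w$. For real $t$, \eqref{eq:imag} gives $\|f(\ii t)\|\le\cosh(2t)\e^{-2t^2}\le1$.

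At a boundary point $\zeta=\pm\pi/4+\ii t$ we have $|\tan\zeta|=1$, $|\operatorname{Im}\tan\zeta|=|\tanh2t|$ and $|\cos2\zeta|=|\sinh2t|$. So for $t\ne0$, \eqref{eq:circle} gives
\[
 \av\|f(\zeta)\|\le\tfrac32k\,\e^{\pi^2/8}\cosh(2t)\e^{-2t^2}\le5.2\,k.
\]
The integral of $|\zeta|^{-2}$ over the two boundary lines equals $8$. Hence
\[
 \varphi(w):=\frac18\int_{|\operatorname{Re}\zeta|=\pi/4}\frac{\|f(\zeta)\|}{|\zeta|^2}\,|{\rm d}\zeta|\qquad\text{satisfies}\qquad\av\varphi\le5.2\,k.
\]

For $\kappa>0$, integrate $f(\zeta)/(\zeta^2\cosh\kappa\zeta)$ around the part of the strip with $|\operatorname{Im}\zeta|\le l\pi/\kappa$, and let the integer $l$ tend to infinity. The horizontal sides contribute nothing in the limit. The residue at $0$ is $f'(0)$. The residues at the points $\ii\pi(j+\frac12)/\kappa$ have total norm at most
\[
 \sum_{j\in\mathbb Z}\frac{\kappa}{\pi^2(j+\frac12)^2}=\kappa.
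\]
On the vertical lines, $|\cosh\kappa\zeta|\ge\sinh(\pi\kappa/4)$. Therefore
\[
 \|E\|\le\kappa+\frac4\pi\cdot\frac{\varphi(w)}{\sinh(\pi\kappa/4)}.
\]
For each $w$ choose $\kappa$ with $\sinh(\pi\kappa/4)=\varphi(w)$, or let $\kappa\to0$ if $\varphi(w)=0$. This gives $\|E\|\le\frac4\pi(1+\ln(1+2\varphi(w)))$. The square of the right-hand side is concave in $\varphi\ge0$. By Jensen's inequality and $k\ge2$,
\[
 (\av\|E\|^2)^{1/2}\le\frac4\pi\big(1+\ln(11k)\big)\le4.4+\frac4\pi\ln k.\qedhere
\]
\end{proof}

\begin{remark}
The bound of Theorem~\ref{thm:upper} is never larger than \eqref{eq:SV}, because $\Lambda\le2\nu$ and $\nu\eta_{r+1}\le\sum_{i>r}\eta_i$. In general the ROM has $\delta>0$, as Theorem~\ref{thm:exact} requires.
\end{remark}

We can now state the worst-case behavior of balancing. Consider a class of stable systems with $B=0$, and call $\Lambda_*$ \emph{admissible} for it if the following holds. For every system in the class and all $r$ and $\alpha$ with $\theta_r(\alpha)>\theta_{r+1}(\alpha)>0$, some ROM of order $r$ and of balancing type has $c_0\le\Lambda_*\theta_{r+1}(\alpha)$. This ROM may use any rate and any point $\xi$.

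\begin{cor}\label{cor}
For systems of order at most $n$, the infimum of the admissible constants is
\[
 \frac1\pi\ln n+O(\ln\ln n).
\]
If only $\xi=\infty$ is allowed, as in \cite{SchV}, it lies in $[2n-6,\,2n-2]$ for $n\ge4$. For systems of any order with $p+q\le k$ and with $\xi$ free, it lies between $\frac1\pi\ln k-O(1)$ and $\frac4\pi\ln k+O(1)$.
\end{cor}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and from \eqref{eq:SV}. For the first and third lower bounds, use Theorem~\ref{thm:log} with $d=\lfloor n/(\ln^{3/2}n+4)\rfloor$ and $d=\lfloor(k-2)/4\rfloor$, respectively. For the second, use Theorem~\ref{thm:reinit} with $r=1$, $N=n-3$ and all $\tau_j=1$, and let $\varepsilon\to0$.
\end{proof}

\subsection{Construction of the ROM}
The ROM of Theorem~\ref{thm:upper} does not require a fully balanced realization. Let $V_r$ and $W_r$ be the balancing projection matrices computed in \cite{SchV}, let $B_{\rm sh}$ be the input matrix in the definition of $G$, and put $S_\alpha=(\alpha I-A)^{-1}$. Step~1 of the last proof shows that
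\[
 (\alpha I-A_r)^{-1}=W_r^\T S_\alpha V_r,\qquad
 (\alpha I-A_r)^{-1}\hat B_r=W_r^\T S_\alpha B_{\rm sh},\qquad
 C_r(\alpha I-A_r)^{-1}=CS_\alpha V_r.
\]
Uncontrollable and unobservable states do not affect these products. The matrix $\hat D_r$ is determined by $G_r(\alpha)=G(\alpha)$. Compared with \cite{SchV}, no further Lyapunov equation is needed. The main additional work consists of $r+m+q$ linear solves with the matrix $\alpha I-A$.

\section{Concluding Remarks}
Among ROMs of the form \eqref{eq:ROM} with a given order and an exact initial output, the initial value bound of shifted balanced truncation is optimal in the worst case. Improving it requires both giving up the exact initial output and changing the pair $(A_r,C_r)$. Within the balancing family \eqref{eq:GSPA}, the worst-case factor in front of the first neglected singular value then drops from $2n$ to $\frac1\pi\ln n$, to leading order, and no further.

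These are worst-case statements. Our examples have a large gap after the $r$th singular value, and those of Theorems~\ref{thm:exact} and~\ref{thm:reinit} are very stiff. They do not predict the errors on typical benchmarks. We have not determined the term of order $\ln\ln n$ in Corollary~\ref{cor}, nor the exact constant in front of $\ln k$.

\end{document}
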